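# On the solvability of the complex complementarity problem

Claude

*Autonomous unpublished manuscript*

Let $S$ be a polyhedral convex cone in $C^p$ with polar $S^*$, and let $M\in C^{p\times p}$, $q\in C^p$. We seek $z$ with

$$z\in S,\qquad Mz+q\in S^*,\qquad \operatorname{Re}[z^H(Mz+q)]=0 .$$

Mond proved that, when $\operatorname{Re} v^HMv\ge 0$ for all $v$, such a $z$ exists whenever the first two conditions are consistent. He also proved that it always exists when $\operatorname{Re} v^HMv>0$ for all $v\neq0$.

A short algebraic proof of both statements is given. After a rank-one change of $M$, the problem is solved by induction on the number of inequalities defining $S$, and that solution is then rescaled. The only outside fact used is that $W^{\perp\perp}=W$ for a subspace $W$ of a Euclidean space.

## Introduction

Mond's theorem [14, Theorems 5 and 6] extends results of Dorn [6] and Cottle [4] in real space, and of McCallum [13] for sectors. Its proof rests on the Frank–Wolfe attainment theorem [7], quadratic programming duality [1], and a theorem of the alternative. The textbook proof in real space [5, Section 3.1] likewise needs attainment and the Kuhn–Tucker conditions. Other proofs use pivoting, as in Lemke [12], or compactness arguments, as in Gowda and Seidman [10]. The proof below uses none of these tools, and it takes no limits.

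The closest earlier argument is the inductive proof of the complementarity duality theorem by Fukuda and Terlaky [9]. Induction by dropping a constraint or making it an equation also appears in linear programming [8], [17], and it underlies Murty's method for $P$-matrices [15]. For semi-definite $M$ the smaller problems need not be solvable, so the induction has to carry both solutions and certificates of infeasibility, and compare them with each other. The simplification here is to replace $M$ by the map $z\mapsto Mz+(\operatorname{Re}q^Hz)q$. Every smaller problem is then solvable, and the inductive step needs just one inequality.

This replacement also has precedents. For hermitian $M$ it corresponds to the reduction of quadratic programs to non-negative least squares by Lawson and Hanson [11, Chapter 23] and Bemporad [3]. The scale factor $t$ below, and the treatment of the case $t=0$, are familiar from homogeneous embeddings [2], [16]. What this note contributes is the combination of the rank-one change with the induction, which I have not seen elsewhere.

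## Notation and statement of problem

Write $\langle z,w\rangle=\operatorname{Re}z^Hw$. This makes $C^p$ a real Euclidean space, and subspaces and orthogonal complements are understood in that sense. The polar of a cone $S$ is

$$S^*=\{w:\langle u,w\rangle\ge0\ \text{ for all } u\in S\}.$$

A *polyhedral cone* is a set

$$S=\{z\in V:\langle h_i,z\rangle\ge0,\ i=1,\dots,k\},\tag{1}$$

where $V$ is a subspace and $k\geq0$. (The equivalent definition by finitely many generators is treated directly in the last section.) The matrix $M$, which need not be hermitian, is *positive semi-definite* if $\langle v,Mv\rangle\ge0$ for all $v$, and *positive definite* if this inequality is strict for $v\ne0$.

**PROBLEM (CCP).** Find $z\in S$ such that $Mz+q\in S^*$ and $\langle z,Mz+q\rangle=0$.

A vector $u$ is *feasible* if $u\in S$ and $Mu+q\in S^*$.

## An auxiliary problem

Define the real-linear map $N$ by $Nz=Mz+\langle q,z\rangle q$. If $M$ is positive semi-definite, then

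$$\langle v,Nv\rangle\ge\langle q,v\rangle^2\ge 0\quad\text{for all } v.\tag{2}$$

**THEOREM 1.** *Let $M$ be positive semi-definite. For every polyhedral cone $S$ there is a vector $z$ such that*

$$z\in S,\qquad w=Nz+q\in S^*,\qquad\langle z,w\rangle=0.\tag{3}$$

*Proof.* We use induction on $k$ in (1), for all subspaces $V$ at once.

Let $k=0$, so that $S=V$ and $S^*=V^\perp$. Any $v$ orthogonal to $N(V)+V^\perp$ lies in $V$ and satisfies $\langle v,Nv\rangle=0$, so it is orthogonal to $q$ by (2). Hence $q\in N(V)+V^\perp$. Writing $q=-Nz+w$ with $z\in V$ and $w\in V^\perp$ gives (3).

Let $k\ge1$ and $h=h_k$. Let $S_1$ be the cone obtained by dropping the last inequality, and let $S_2=S_1\cap h^\perp$. Then $S_2\subset S\subset S_1$, and both $S_1$ and $S_2$ have the form (1) with $k-1$ inequalities. By induction, (3) has a solution $z_j,w_j$ on $S_j$ for $j=1,2$. By (2),

$$\langle z_1,w_2\rangle+\langle z_2,w_1\rangle=-\langle z_1-z_2,N(z_1-z_2)\rangle\le0.\tag{4}$$

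Since $z_2\in S_1$, the second term on the left is non-negative. Thus $\langle z_1,w_2\rangle\le0$.

If $\langle h,z_1\rangle\ge0$, then $z_1\in S$ and $w_1\in S_1^*\subset S^*$, so $z_1$ solves (3) on $S$.

If $\langle h,z_1\rangle<0$, take any $u\in S$ and put $\lambda=-\langle h,u\rangle/\langle h,z_1\rangle\ge0$. Then $u+\lambda z_1\in S_2$, and so

$$\langle u,w_2\rangle\ge\langle u+\lambda z_1,w_2\rangle\ge0 .$$

Hence $w_2\in S^*$, and $z_2$ solves (3) on $S$. ∎

## Solvability of the complementarity problem

**THEOREM 2** (Mond). *Let $S$ be a polyhedral cone. Problem (CCP) has a solution if either*

(a) *$M$ is positive semi-definite and a feasible vector exists, or*

(b) *$M$ is positive definite.*

*Proof.* Take $z$ from Theorem 1 and put $t=1+\langle q,z\rangle$. Then (3) reads

$$z\in S,\qquad Mz+tq\in S^*,\qquad\langle z,Mz+tq\rangle=0.\tag{5}$$

The last equation gives $t(1-t)=\langle z,Mz\rangle\ge0$, so $t\ge0$. If $t>0$, then (5) shows that $z/t$ solves (CCP).

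It remains to exclude $t=0$, in which case

$$Mz\in S^*,\qquad\langle z,Mz\rangle=0,\qquad\langle q,z\rangle=-1.\tag{6}$$

Under (b), the second relation forces $z=0$, contrary to the third. Under (a), let $u$ be feasible. Then $\langle u,Mz\rangle\ge0$ and $\langle z,Mu\rangle\ge-\langle z,q\rangle=1$. Therefore, for every $\lambda>0$,

$$0\le\langle u-\lambda z,M(u-\lambda z)\rangle\le\langle u,Mu\rangle-\lambda ,$$

which fails for $\lambda=\langle u,Mu\rangle+1$. ∎

Mond states his results for the program of minimizing $f(z)=\langle z,Mz+q\rangle$ over the feasible vectors. Since $f\ge0$ on that set, a solution of (CCP) is a feasible, optimal vector with $f=0$. Thus (a) and (b) are his Theorems 5 and 6.

## Special cases

For real $M$ and $q$ and $S=R_+^p$, parts (a) and (b) are the theorems of Cottle [4] and Dorn [6]. When $S$ is a product of sectors $|\arg z_j|\le\beta_j\le\pi/2$, part (a) is the result of McCallum [13].

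If the cone is given by generators, there is no need to convert it to the form (1). Let $S=V+R_+g_1+\dots+R_+g_k$. The case $k=0$ of Theorem 1 is unchanged. For $k\geq1$, let $S_1$ be the cone with $g_k$ omitted and let $S_2=S_1+Rg_k$, so that $S_1\subset S\subset S_2$. Absorbing $Rg_k$ into $V$, we obtain by induction solutions $z_j,w_j$ of (3) on $S_j$, and these satisfy (4). Write $z_2=s+\lambda g_k$ with $s\in S_1$.

If $\langle g_k,w_1\rangle\ge0$, then $z_1$ solves (3) on $S$. If $\lambda\ge0$, then $z_2$ does. If neither held, we would have

$$\langle z_1,w_2\rangle\ge0,\qquad \langle z_2,w_1\rangle=\langle s,w_1\rangle+\lambda\langle g_k,w_1\rangle>0,$$

contrary to (4). So Theorem 1 holds for such cones, and the proof of Theorem 2 applies unchanged.
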